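# Safe Exploitation of Finite-State Opponents

Claude

*Autonomous unpublished manuscript*

We study a finite two-player zero-sum strategic-form game, repeated a known number of times with observed actions. Ganzfried and Sandholm showed that a player who must earn the value in expectation against every opponent can leave stage-game equilibrium only if the game contains 'gifts'. We determine what remains of this obstruction when the guarantee is required only against randomized automata with $n$ hidden states.

A strategy that profits from an $n$-state automaton that never plays a gift must lose to some automaton with $n+1$ states. Without the extra state the picture changes, and we give a full characterization. An $n$-state automaton can be exploited at some horizon, with exact safety against all $n$-state automata, if and only if it offers a gift or is both irreducible and unbalanced. *Irreducible* means that its transition matrices for the player's equilibrium actions have no common nontrivial invariant subspace. *Unbalanced* means that these actions earn unequal payoffs in some state. In Rock-Paper-Scissors, therefore, almost every $n$-state automaton can be exploited under this guarantee, and no smaller one can.

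If the automata ignore the player's actions, the player can keep the guarantee and asymptotically best respond, among equilibrium actions, to every irreducible $n$-state automaton. For $n\ge2$ this fails in general when the automata can react.

Additional Key Words and Phrases: Repeated games, opponent exploitation, finite automata, polynomial identities

## 1. INTRODUCTION

A player in a repeated zero-sum game would like to profit from patterns in the opponent's play while still earning at least the value of the game. Ganzfried and Sandholm [2015] showed that this depends on *gifts*: actions of the opponent that are not best responses to some minimax strategy. In a game without gifts, such as Rock-Paper-Scissors, a safe player must play a stage-game equilibrium strategy in every round (their Proposition 5.3).

Their proof uses an opponent who waits for the player's first deviation and punishes it at exactly that moment. Such an opponent may need memory that grows with the length of the match. Much work on opponent modeling assumes a far simpler opponent. This raises the following question:

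> **If the value must be guaranteed only against opponents with $n$ states of memory, which opponents can be exploited without gifts?**

We model opponents as *machines*: finite automata with random actions, random transitions, and a hidden state. A strategy is *$n$-safe* if it earns at least the value in expectation against every $n$-state machine. One might expect that simpler machines are easier to exploit under this guarantee. We show that the opposite is true.

First, an $(n+1)$-safe strategy earns exactly the value against every $n$-state machine that never plays a gift. This holds at every horizon. For example, any strategy that beats "always Rock" loses to some two-state hidden Markov source. We also give an explicit lower bound on the loss.

Second, we characterize the $n$-state machines from which an $n$-safe strategy can profit. They are those that offer a gift, and those that are irreducible and unbalanced. One strategy profits from all of them once the match has $4n^3$ rounds, and its profit against the second kind grows linearly with the horizon. Unless the payoff is constant on pairs of equilibrium actions, almost every $n$-state machine without gifts is of the second kind. For almost every such machine $O(n\log n)$ rounds suffice, and at least $n$ are necessary.

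Third, we ask how much can be won. If safety is required only against machines that ignore the player's actions, then every irreducible $n$-state machine of that kind can be exploited at the best rate attainable with equilibrium actions. Safety against reactive two-state machines rules this out in general.

Finally, the form of the opponent's memory matters. In a game without gifts, safety against all opponents with any fixed recall still permits linear profit from every fully mixed, unbalanced opponent with that recall, including stationary ones.

Earlier methods that exploit without gifts allow a positive worst-case loss. The allowance may be sublinear or a small amount per round [McCracken and Bowling 2004; Powers et al. 2007; Li and Huang 2026], constant in total [Even-Dar et al. 2008; Müller et al. 2025], or exponentially small [Kapralov and Panigrahy 2011]. For binary prediction, the impossibility of gain without any loss over *all* sequences goes back to Cover [1965]. Work on zero-sum games between automata, such as Ben-Porath [1993], concerns how the value depends on the sizes of the machines. Here even a one-state machine can play a minimax strategy, so the value does not change.

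The closest technique we know is from physics. Navascués and Vértesi [2018] use polynomial identities and central polynomials of matrices to construct observables with nonnegative expectation on all homogeneous matrix product states of a given dimension. We borrow the idea of turning matrix identities into statistics. What we add is a statistic that can be realized as a bet, and a converse that applies to all strategies.

Section 2 states the scope of the results, and Sections 3 and 4 give definitions. Section 5 proves the lower bound, Section 6 presents the algorithm, and Section 7 proves the characterization. Section 8 treats the size of the profit, Section 9 treats bounded recall, and Section 10 concludes.

## 2. SCOPE OF THE RESULTS

As in Ganzfried and Sandholm [2015], safety is an exact guarantee on the expected total payoff at a known finite horizon. We treat strategic-form stage games only. In statements about growth with the horizon, the game, the number of states, and the opponent are fixed.

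The profit rate of the algorithm in Section 6 can be extremely small. Its purpose is to locate the boundary of what is possible, and we do not propose it as a practical method.

## 3. GAME THEORY BACKGROUND

### 3.1. Repeated games

The stage game is a matrix $A\in[-1,1]^{I\times J}$, normalized to have value 0. In each of $T$ rounds the player chooses $a\in I$ and the opponent simultaneously chooses $b\in J$. The player receives $A_{ab}$, and both actions are observed.

For a history $h=(a_1,b_1)\cdots(a_t,b_t)$, let $S(h)$ be the sum of its payoffs. Let $\sigma(h)$ be the product of the probabilities that the player's strategy $\sigma$ assigns to his actions along $h$, and define $\tau(h)$ likewise for the opponent. The expected total payoff is

$$u(\sigma,\tau)=\sum_{|h|=T}\sigma(h)\tau(h)S(h).$$

We say that $\sigma$ *profits from* $\tau$ if $u(\sigma,\tau)>0$.

### 3.2. Gifts

By strict complementarity [Goldman and Tucker 1956], there are minimax strategies $x^*,y^*$, with supports $I^*,J^*$, such that

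- $(Ay^*)_a\le0$, with equality exactly for $a\in I^*$;
- $(x^*A)_b\ge0$, with equality exactly for $b\in J^*$.

We call the members of $I^*$ and $J^*$ *equilibrium actions*. The pure gifts are exactly the actions outside $J^*$.

### 3.3. Machines

An *$n$-state machine* draws its initial state from a distribution $\alpha$, written as a row vector. In state $s$ it plays $b$ with probability $p_s(b)$. It then draws its next state from a distribution that depends on $(s,a,b)$. The player does not see the state.

Let $M(a,b)_{ss'}$ be the probability that, in state $s$ and against action $a$, the machine plays $b$ and moves to $s'$. Write $\mathbf 1$ for the all-ones column and $p(b)$ for the column $(p_s(b))_s$. Then

$$\alpha\mathbf 1=1,\qquad M(a,b)\mathbf 1=p(b)\ \text{ does not depend on }a,\qquad \sum_b p(b)=\mathbf 1. \tag{1}$$

Conversely, every nonnegative solution $(\alpha,M)$ of (1) is a machine. If $M(h)$ is the product of the matrices along $h$, then $\tau(h)=\alpha M(h)\mathbf 1$.

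A machine is *oblivious* if $M(a,b)$ does not depend on $a$. Oblivious machines are hidden Markov sources. One-state machines are the stationary strategies, and they are oblivious.

### 3.4. Results we use

We write $\mathrm{St}_m(X_1,\dots,X_m)=\sum_\pi \operatorname{sgn}(\pi)X_{\pi(1)}\cdots X_{\pi(m)}$, where the sum is over all permutations.

- **Amitsur and Levitzki [1950].** For $d\ge1$, $\mathrm{St}_{2d}$ vanishes on all $d\times d$ matrices.
- **Klep and Špenko [2016].** If $2^d\ge n$, the words of length $2d$ in a pair of real $n\times n$ matrices span all $n\times n$ matrices, for every pair outside a proper algebraic subset. We use this only in Proposition 7.3.
- **Chebyshev's extremal property [Rivlin 1990].** A polynomial $\Phi$ of degree at most $d$ with $|\Phi|\le1$ on $[-1,1]$ satisfies $|\Phi(z)|\le(2z)^d$ for $z\ge1$. By rescaling, if $|\Phi|\le B$ on a subinterval of $[0,1]$ of length $w$, then $|\Phi(1)|\le B(4/w)^d$.
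- **Exponential weights [Cesa-Bianchi and Lugosi 2006, Theorem 2.2].** With $E$ experts, $G$ periods, and rewards in an interval of length $w$, the weighted average of the experts has regret at most $w\sqrt{G\ln(E)/2}$ on every reward sequence.

## 4. SAFETY AGAINST MACHINES

*Definition 4.1.* A strategy $\sigma$ is *$n$-safe* if $u(\sigma,\tau)\ge0$ for every machine $\tau$ with at most $n$ states. It is *weakly $n$-safe* if this holds for every oblivious machine with at most $n$ states.

LEMMA 4.2. *A 1-safe strategy uses only actions in $I^*$ until the opponent has played a gift.*

PROOF. Against the stationary strategy $y^*$, every action has expected payoff at most 0, and actions outside $I^*$ have negative expected payoff. So a 1-safe strategy uses the latter with probability 0 against $y^*$. A history without gifts that has positive probability against some opponent also has positive probability against $y^*$. □

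### 4.1. An example of exploitation without gifts

In Matching Pennies the player wins 1 if the actions match and loses 1 otherwise. This game has no gifts. Let $T=2$, and let the player randomize uniformly in the first round and then copy the opponent's first action. Against a stationary opponent who plays Heads with probability $p$, he earns $(2p-1)^2$. So the strategy is 1-safe and profits from every biased coin. It is not 2-safe, since it loses to the machine that alternates.

### 4.2. Three properties of a machine

*Definition 4.3.* An $n$-state machine

- *offers a gift* if, when the player uses $x^*$ in every round of an unending match, it plays a gift with positive probability;
- is *irreducible* if no subspace of $\mathbb R^n$ other than $0$ and $\mathbb R^n$ is invariant under all $M(a,b)$ with $a\in I^*$, $b\in J$;
- is *unbalanced* if, for some state $s$, the payoffs $(Ap_s)_a$ with $a\in I^*$ are not all equal.

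A machine that offers a gift does so within the first $n$ rounds with positive probability. Irreducibility is a linear-algebraic condition, stronger than irreducibility of the underlying Markov chain.

## 5. ONE MORE STATE MAKES GIFTS NECESSARY

A small machine cannot wait for a prescribed history. It can, however, imitate a given machine faintly for a random length of time, or do the opposite of that imitation. These two options affect the player's payoff with opposite signs.

PROPOSITION 5.1. *Let $\tau$ be an $n$-state machine that plays no gift in any state, and let $\Lambda=\max_{s,\,b\in J^*}p_s(b)/y^*(b)$. Let $k\ge1$ be an integer and let $\delta\ge0$. If $\sigma$ has payoff at least $-\delta$ against every machine with $kn+1$ states, then*

$$u(\sigma,\tau)\le 6k(T+1)\,\bigl(8^{1/k}\Lambda\bigr)^T\,\delta .$$

*If $\tau$ is oblivious, the hypothesis is needed only for oblivious machines.*

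PROOF. Note that $\Lambda\ge1$. Take

$$1\le j\le\min(k,T),\qquad \epsilon=\pm\frac1{(T+1)\Lambda},\qquad 0<\lambda\le\lambda_0=\frac{T}{(T+1)\Lambda}.$$

Put $\epsilon_t=\epsilon$ if $t\equiv j\pmod k$, and $\epsilon_t=0$ otherwise.

Define a machine $\tau'$ with one absorbing state, in which it plays $y^*$, and $kn$ active states $(s,t\bmod k)$. It starts active, with $s$ drawn from $\alpha$. In an active state in round $t$, it plays $y^*+\epsilon_t(p_s-y^*)$. The joint probability that it plays $b$ and moves to $(s',t+1\bmod k)$ is $\lambda M(a,b)_{ss'}$. All remaining probability leads to the absorbing state. This is well defined because

$$y^*(b)+\epsilon_t(p_s(b)-y^*(b))-\lambda p_s(b)\ \ge\ y^*(b)\,(1-|\epsilon|\Lambda-\lambda\Lambda)\ \ge\ 0.$$

If $\tau$ is oblivious, so is $\tau'$.

After a history $h$ of length $t-1$, the active states carry the weight vector $\lambda^{t-1}\alpha M(h)$. Hence

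$$\tau'(h\,(a,b))=\tau'(h)\,y^*(b)+\epsilon_t\lambda^{t-1}\,\alpha M(h)\bigl(p(b)-y^*(b)\mathbf 1\bigr).$$

The machine $\tau$ satisfies the same recursion with $\epsilon_t$ and $\lambda$ replaced by 1. Unrolling both recursions gives numbers $c_1,\dots,c_T$, independent of $j,\epsilon,\lambda$, such that

$$u(\sigma,\tau')=u_0+\sum_t\epsilon_t\lambda^{t-1}c_t,\qquad u(\sigma,\tau)=u_0+\sum_tc_t .$$

Here $u_0\le0$ is the payoff of $\sigma$ against the stationary strategy $y^*$.

Let $d=\lfloor (T-j)/k\rfloor$ and $\Phi_j(z)=\sum_{i=0}^d c_{j+ik}z^i$. Applying the hypothesis with both signs of $\epsilon$ gives

$$|\epsilon|\,\lambda^{j-1}\,|\Phi_j(\lambda^k)|\le\delta.$$

So $|\Phi_j|\le2\delta/(|\epsilon|\lambda_0^{j-1})$ on $[\lambda_0^k/2,\lambda_0^k]$. By Chebyshev's property,

$$|\Phi_j(1)|\le 2\delta(T+1)\Lambda\,8^d\,\lambda_0^{-(j-1+kd)}\le 2e\,\delta(T+1)\,8^{T/k}\Lambda^T.$$

The last step uses $j-1+kd\le T-1$ and $(1+1/T)^{T-1}\le e$. Finally, $u(\sigma,\tau)\le\sum_j\Phi_j(1)$. □

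Taking $k=1$ and $\delta=0$ gives the following.

COROLLARY 5.2. *An $(n+1)$-safe strategy has payoff exactly 0 against every $n$-state machine that plays no gift in any state. The same holds for weak safety and oblivious machines.*

The exponential factor in Proposition 5.1 is necessary, and in general its base cannot be less than $\Lambda$. In Matching Pennies, playing Heads with probability $(1+w)/2$ stakes $w$ on Heads. Start with the stake $\delta=2^{1-T}$, double it whenever the opponent plays Heads, and stop betting at his first Tails. This strategy loses at most $\delta$ in expectation against any opponent. Against a coin with Heads probability $p>1/2$ it earns $\delta(\Lambda^T-1)$, where $\Lambda=2p$.

## 6. AN ALGORITHM THAT EXPLOITS WITHOUT GIFTS

The example in Section 4.1 earns a square because two rounds of a stationary opponent are independent. With hidden states, one observation carries information about the next. We remove this dependence by using a signed statistic whose expectation does not depend on the state in which it starts.

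### 6.1. A statistic that forgets the state

For a function $\varphi:I^*\times J\to[-1,1]$, put

$$N_\varphi=\sum_{a\in I^*,\,b\in J}\varphi(a,b)\,x^*(a)M(a,b).$$

Suppose the machine starts in state $s$ and the player uses $x^*$ for $r$ rounds. Then for every $v\in\mathbb R^n$,

$$E\Bigl[v(s_{r+1})\prod_{t=1}^r\varphi_t(a_t,b_t)\Bigr]=(N_{\varphi_1}\cdots N_{\varphi_r}v)_s, \tag{2}$$

where $s_{r+1}$ is the state after these rounds.

We use three kinds of $\varphi$:

- The indicator of $(a,b)$ gives $N(a,b)=x^*(a)M(a,b)$. For a word $w$ of action pairs, $N(w)$ is the corresponding product.
- The constant 1 gives a stochastic matrix $P$. Put $Q=\mathrm{Id}-P$, so that $Q\mathbf 1=0$.
- For $i\in I^*$, the function $\psi_i(b)=\frac12(A_{ib}-(x^*A)_b)$ gives a matrix $D_i$.

Let $m=2n-2$ and fix a word length $L$. A *test* $j$ consists of an action $i\in I^*$ and words $w_0,\dots,w_m$ of length at most $L$, possibly empty. Define

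$$Z_j=\mathrm{St}_m\bigl(N(w_1)Q,\dots,N(w_m)Q\bigr)\,N(w_0)\,D_i,$$

with the convention $\mathrm{St}_0=\mathrm{Id}$.

LEMMA 6.1. *For every $n$-state machine, $Z_j=\mathbf 1\rho_j$ for some row vector $\rho_j$. Hence $Z_j^2=\kappa_jZ_j$ and $Z_j^2\mathbf 1=\kappa_j^2\mathbf 1$, where $\kappa_j=\rho_j\mathbf 1$.*

PROOF. This is clear for $n=1$. For $n\ge2$, each $N(w)Q$ kills $\mathbf 1$, so it acts on the quotient $\mathbb R^n/\mathbb R\mathbf 1$, which has dimension $n-1$. By the Amitsur–Levitzki theorem, $\mathrm{St}_{2n-2}$ acts as zero on this quotient. So the range of $Z_j$ lies in $\mathbb R\mathbf 1$. □

LEMMA 6.2. *If the machine is irreducible, then $\ker Q=\mathbb R\mathbf 1$, and the matrices $N(w)$ with $|w|\le n^2-1$ span all $n\times n$ matrices.*

PROOF. If a nonempty proper set of states were closed under $P$, the vectors vanishing on it would form a nontrivial invariant subspace. So $P$ is an irreducible Markov chain, and $\ker Q=\mathbb R\mathbf 1$. The averages of the powers of $P$ converge to $\mathbf 1\pi$, where $\pi$ is the stationary distribution.

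Let $\mathcal A$ be the span of all $N(w)$. It is an algebra and contains $\mathbf 1\pi$. The subspace $\mathcal A\mathbf 1$ is invariant and nonzero, so it is $\mathbb R^n$. The subspace $\{v:\pi\mathcal Av=0\}$ is invariant and proper, so it is 0, and thus $\pi\mathcal A$ contains every row vector. Therefore $\mathcal A$ contains every rank-one matrix, and hence every matrix.

The span of the words of length at most $L$ grows strictly with $L$ until it equals $\mathcal A$. So it equals $\mathcal A$ by $L=n^2-1$. □

LEMMA 6.3. *Suppose the machine is unbalanced and the matrices $N(w)$ with $|w|\le L$ span all $n\times n$ matrices. Then some $\kappa_j$ is nonzero.*

PROOF. We have $(D_i\mathbf 1)_s=\frac12((Ap_s)_i-x^*Ap_s)$, so $D_i\mathbf 1\ne0$ for some $i\in I^*$. This settles $n=1$. For $n\ge2$, by multilinearity it suffices to find arbitrary matrices $Y_0,\dots,Y_m$ with

$$\mathrm{St}_m(Y_1Q,\dots,Y_mQ)\,Y_0D_i\mathbf 1\ne0.$$

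The spanning hypothesis implies irreducibility, so $\ker Q=\mathbb R\mathbf 1$. Hence every matrix that kills $\mathbf 1$ has the form $YQ$.

In a basis whose first vector is $\mathbf 1$, take the usual staircase of matrix units

$$E_{12},E_{22},E_{23},E_{33},\dots,E_{n-1,n},E_{nn}.$$

These $m$ matrices kill $\mathbf 1$, and only the displayed order has a nonzero product. So $\mathrm{St}_m$ takes the value $E_{1n}$ on them. Choose $Y_0$ to map $D_i\mathbf 1$ to the last basis vector. □

### 6.2. Bet on a Square

Expanding $\mathrm{St}_m$ and each $Q=\mathrm{Id}-P$ writes $Z_j^2$ as a sum of $B=(2^m m!)^2$ terms of the form $\pm N_{\varphi_1}\cdots N_{\varphi_r}$. In each term $\varphi_r=\psi_i$ and

$$r\le\ell:=2(2n-1)(L+1).$$

The signs and the functions $\varphi_t$ do not depend on the machine.

A *probe* is a uniformly random test together with a uniformly random term of its expansion. It is run by playing $x^*$ for $r$ rounds, and its *score* is $\pm\prod_t\varphi_t(a_t,b_t)\in[-1,1]$. By (2) and Lemma 6.1, a probe started in state $s$ satisfies

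$$E[\text{score}\cdot v(s_{r+1})]=(Rv)_s,\qquad R=\frac1B\operatorname{avg}_jZ_j^2. \tag{3}$$

All rows of $R$ are equal, and

$$R\mathbf 1=K\mathbf 1,\qquad K=\frac1B\operatorname{avg}_j\kappa_j^2\ \ge0. \tag{4}$$

The last factor of the score is a difference of payoffs, so the score can be collected as a bet. Let $\gamma=\frac12\min_{a\in I^*}x^*(a)$, and let $e_i$ denote the pure action $i$.

**Algorithm 1** Bet on a Square

> **for** each of $\lfloor T/\ell\rfloor$ blocks of $\ell$ rounds **do**
> &emsp;Draw a fresh probe, with action $i$ and term $\pm N_{\varphi_1}\cdots N_{\varphi_r}$
> &emsp;Play $x^*$ in the first $r-1$ rounds of the block
> &emsp;$g\leftarrow\pm\prod_{t<r}\varphi_t(a_t,b_t)$
> &emsp;Play $x^*+\gamma g\,(e_i-x^*)$ in round $r$ of the block
> &emsp;Play $x^*$ in the rest of the block
> **end for**
> Play $x^*$ in any remaining rounds

Since $|g|\le1$, every mixed action used is a distribution with support exactly $I^*$.

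PROPOSITION 6.4. *Against every $n$-state machine, Algorithm 1 has payoff*

$$\sum_{t=1}^TE[(x^*A)_{b_t}]+2\gamma K\lfloor T/\ell\rfloor .$$

*In particular, it is $n$-safe.*

PROOF. The expected payoff in a betting round is $E[(x^*A)_b]+2\gamma E[g\,\psi_i(b)]$. The opponent's action in that round does not depend on the player's simultaneous action. So $E[g\,\psi_i(b)]$ is the expected score of the probe. By (3) and (4) this equals $K$, whatever the state at the start of the block. Every other round has expected payoff $E[(x^*A)_b]$. All of these terms are nonnegative. □

## 7. A FULL CHARACTERIZATION OF THE EXPLOITABLE MACHINES

We now show that no $n$-safe strategy profits from any $n$-state machine that Algorithm 1 misses. The proof passes through machines with negative entries.

A *formal machine* is any real solution $(\alpha,M)$ of (1) with $a\in I^*$ and $b\in J^*$. The formal machines of a given dimension form an affine space. For a fixed 1-safe strategy $\sigma$, define the polynomial

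$$F(\alpha,M)=\sum_{h\in(I^*\times J^*)^T}\sigma(h)S(h)\,\alpha M(h)\mathbf 1 .$$

A nonnegative formal machine extends to a machine without gifts, by treating actions outside $I^*$ as some fixed action in $I^*$. By Lemma 4.2, $F$ is the payoff of $\sigma$ against this extension.

Both (1) and $F$ are unchanged by a change of basis that fixes $\mathbf 1$. They also make sense on any finite-dimensional space with a distinguished nonzero vector in place of $\mathbf 1$: we choose a basis whose sum is that vector.

LEMMA 7.1. *If $\sigma$ is $n$-safe, then $F$ vanishes on every formal machine of dimension less than $n$, and on every reducible formal machine of dimension $n$. The same holds for weak safety and oblivious formal machines.*

PROOF. In dimension less than $n$, Corollary 5.2 shows that $F$ vanishes on the formal machines with strictly positive entries. These form a nonempty open subset of the affine space, so $F$ vanishes on the whole space.

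Now let $(\alpha,M)$ have dimension $n$, with an invariant subspace $W$ other than $0$ and $\mathbb R^n$. If $\mathbf 1\in W$, restriction to $W$ gives a smaller formal machine with the same value of $F$, and we are done.

Suppose $\mathbf 1\notin W$. Choose a row vector $\pi$ with $\pi\mathbf 1=1$ and $\pi W=0$. After a change of basis fixing $\mathbf 1$, we may assume that $\pi=(1/n,\dots,1/n)$. Let $\mathcal L$ be the affine space of families $M'$ that satisfy the last two conditions of (1) and leave $W$ invariant. It contains $M$. It also contains the strictly positive family

$$M^0(a,b)=y^*(b)\,\mathbf 1\pi .$$

For every $M'\in\mathcal L$, the formal machine $(\pi,M')$ descends to the quotient $\mathbb R^n/W$, which has smaller dimension. So $F(\pi,M')=0$.

If $M'\in\mathcal L$ is close to $M^0$, its entries are positive. Safety then gives $F(e_s,M')\ge0$ for each initial state $s$. The average of these $n$ numbers is $F(\pi,M')=0$, so each of them is 0. Thus each polynomial $F(e_s,\cdot)$ vanishes on a nonempty open subset of $\mathcal L$, and hence on all of $\mathcal L$. By linearity in $\alpha$, we get $F(\alpha,M)=0$.

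Every step remains valid if all families are required to be oblivious. □

PROPOSITION 7.2. *Let $\tau$ be an $n$-state machine. Some $n$-safe strategy profits from $\tau$ at some horizon if and only if*

1. *$\tau$ offers a gift, or*
2. *$\tau$ is irreducible and unbalanced.*

*For every $T\ge4n^3$, Algorithm 1 with $L=n^2-1$ profits from all such machines. In case 2 its profit is $\Omega(T)$. For oblivious $\tau$, the same characterization holds with weak $n$-safety.*

PROOF. With $L=n^2-1$ we have $\ell\le4n^3$. In case 1, a gift has positive probability in the first $n$ rounds, because the algorithm always has support $I^*$. So the first term in Proposition 6.4 is positive. In case 2, Lemmas 6.2 and 6.3 give $K>0$.

Conversely, let $\sigma$ be $n$-safe (or weakly $n$-safe, if $\tau$ is oblivious), and suppose that $\tau$ offers no gift. By Lemma 4.2 and induction on the round, play stays in $I^*\times J^*$, and the machine stays among the states reachable against $x^*$. If these are fewer than $n$, Lemma 7.1 gives payoff 0.

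Otherwise no state plays a gift. If $\tau$ is reducible, Lemma 7.1 again gives payoff 0. If $\tau$ is not unbalanced, then $(Ap_s)_a=x^*Ap_s=0$ for all $s$ and all $a\in I^*$, so every round has expected payoff 0. □

Case 2 is typical, and it typically needs far fewer rounds. Below, "almost every" refers to Lebesgue measure on the polytope of machine parameters.

PROPOSITION 7.3. *Suppose $A$ is not identically zero on $I^*\times J^*$. Among the $n$-state machines that play no gift in any state, almost every one is irreducible and unbalanced. A single $n$-safe strategy profits from almost every one as soon as*

$$T\ge2(2n-1)(2\lceil\log_2n\rceil+1).$$

*Both statements also hold within the oblivious machines. If $T<n$, no $n$-safe strategy profits from any opponent who never plays a gift.*

PROOF. Some row indexed by $I^*$ is nonzero on $J^*$, so almost every machine is unbalanced. That row is orthogonal to $y^*$, so $|J^*|\ge2$.

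Let $L=2\lceil\log_2n\rceil$. By the theorem of Klep and Špenko, there are strictly positive matrices $X_b$, $b\in J^*$, whose words of length $L$ span all matrices. Let $\mu$ and $v$ be the Perron eigenvalue and positive eigenvector of $\sum_bX_b$. Then

$$M(a,b)=\mu^{-1}\operatorname{diag}(v)^{-1}X_b\operatorname{diag}(v)$$

defines an oblivious machine with the same spanning property. Spanning is certified by a nonzero minor, which is a polynomial in the parameters. So it holds almost everywhere in both classes of machines. It implies irreducibility, and Lemma 6.3 and Proposition 6.4 give the profit.

Now let $T<n$ and let $\sigma$ be $n$-safe. Fix $b\in J^*$ and a history $h$ without gifts such that $|h|<T$ and $\sigma(h)>0$. A machine with $|h|+2\le n$ states can play $b$ immediately after $h$ and $y^*$ at all other times. By Lemma 4.2 and safety, the player's mixed action $x_h$ after $h$ satisfies $(x_hA)_b\ge0$. The $y^*$-average of these numbers is 0, so they all vanish. Hence every round has expected payoff 0 against an opponent who stays in $J^*$. □

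## 8. HOW MUCH CAN BE WON

### 8.1. Oblivious machines

For an oblivious machine $\tau$, let

$$V_T(\tau)=\sum_{t=1}^TE\Bigl[\max_{a\in I^*}E[A_{ab_t}\mid b_1,\dots,b_{t-1}]\Bigr].$$

This is the best payoff of a player who knows $\tau$ and uses equilibrium actions. If $\tau$ never plays a gift, Lemma 4.2 shows that no 1-safe strategy earns more.

PROPOSITION 8.1. *For every $n$ there are weakly $n$-safe strategies $\sigma_T$, one for each horizon, such that*

$$u(\sigma_T,\tau)\ge V_T(\tau)-o(T)$$

*for every irreducible oblivious $n$-state machine $\tau$.*

PROOF. We run a learner whose stakes are controlled by probes, and we cover its possible losses with the profit of Algorithm 1. Let $L=n^2-1$, $q=\lceil T^{1/10}\rceil$, and $H=\lceil\ln\ln T\rceil$. We assume that $T$ exceeds a threshold depending only on $A$ and $n$. Below that threshold, $\sigma_T$ always plays $x^*$.

*The learner.* The learner runs for $\lfloor(T-q\ell)/H\rfloor$ blocks of $H$ rounds. Its experts are all deterministic rules that choose an action in $I^*$ from the opponent's earlier actions in the current block. The logarithm of their number is at most $H|J|^H\ln|I|$. It applies exponential weights across blocks and proposes the weighted average action $\hat x_t$. Its regret is at most

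$$H\sqrt{2T|J|^H\ln|I|}\le T^{3/4}.$$

Let $\Pi=\sum_t((\hat x_t-x^*)A)_{b_t}$, summed over the learner's rounds. Since $x^*$ is a mixture of constant experts, we always have $\Pi\ge-T^{3/4}$. Also $|\Pi|\le2T$.

One expert is nearly optimal, by the standard mixture argument for prediction [Merhav and Feder 1998]. Let it best respond to the predictions of $\tau$, computed as if the state at the start of the block were uniform. From any true starting state, the law of the block has relative entropy at most $\ln n$ with respect to this mixture. By the chain rule, Pinsker's inequality, and Cauchy–Schwarz, the expected $\ell_1$ errors of the $H$ predictions sum to at most $\sqrt{2H\ln n}$.

So this expert loses at most $2\sqrt{2H\ln n}$ per block relative to a player who is told the starting state. By the Markov property, that player does at least as well as one who knows only the past actions. Therefore, if the learner starts by round $q\ell+1$, at a time independent of the opponent's process,

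$$E\sum_t(\hat x_tA)_{b_t}\ge V_T(\tau)-o(T). \tag{5}$$

*The stake.* On $\{-1,1\}^q$, let $f(\xi)$ be the indicator of $\sum_j\xi_j\ge q^{3/4}$. Write $f=\sum_U\hat f(U)\chi_U$, where $\chi_U=\prod_{j\in U}\xi_j$. By Hoeffding's inequality, $|\hat f(U)|\le\beta:=e^{-\sqrt q/2}$ for every $U$. Put $\zeta=(q+1)\beta$ and

$$g=\frac1{1+\zeta}\sum_{|U|\ge2}\hat f(U)\chi_U .$$

Then $-\zeta\le g\le1$ and $|g-f|\le2\zeta$.

*The strategy.* With probability $1/q$, use Algorithm 1 for the whole match. Otherwise do the following.

1. Run $q$ fresh probes back to back, without betting. Round each score randomly to a sign $\xi_j$ with the same mean.
2. Start the learner immediately, and play $x^*+g(\xi)(\hat x_t-x^*)$ in its rounds. This is a distribution on $I^*$ because $\zeta\le\gamma$.
3. Play $x^*$ in any remaining rounds.

This second branch has payoff $\sum_{t\le T}E[(x^*A)_{b_t}]+E[g\Pi]$.

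*Safety.* Fix any oblivious $n$-state machine. Given its state when the learner starts, $\Pi$ is independent of the probes, and its conditional mean is a function $v$ of that state with $|v|\le2T$. By (3),

$$E[\chi_U\Pi]=\alpha R_1\cdots R_qv,$$

where $R_j=R$ for $j\in U$, and $R_j$ is a stochastic matrix for $j\notin U$. The rightmost factor $R$ produces a constant vector of absolute value at most $2T$. Stochastic matrices fix that vector, and each further $R$ multiplies it by $K$. So for nonempty $U$,

$$|E[\chi_U\Pi]|\le2TK^{|U|-1}. \tag{6}$$

The first branch contributes at least $\gamma KT/(\ell q)$ to the payoff. We show that this covers any loss in the second branch.

- If $K\le1/q$, then (6) gives $|E[g\Pi]|\le2T\beta Kq^2(1+1/q)^q\le2e\beta q^2KT$. For large $T$ this is at most $\gamma KT/(\ell q)$.
- If $K>1/q$, the first branch contributes at least $\gamma T/(\ell q^2)$, which has order $T^{4/5}$. On every path, $g\Pi\ge-T^{3/4}-2\zeta T$.

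In both cases the total payoff is nonnegative once $T$ exceeds a threshold that does not depend on the machine.

*Profit.* Let $\tau$ be irreducible. If it is not unbalanced, every strategy that stays in $I^*$ earns $V_T(\tau)$. Otherwise $K>0$. By (3) and (4), $E[\chi_U]=K^{|U|}$, so the signs $\xi_j$ are independent with mean $K$. Thus $f=1$ with probability tending to 1, and $E[g\Pi]\ge E[\Pi]-o(T)$. The learner's starting time depends only on the random choice of probes, so (5) applies. The first branch has probability $1/q\to0$, which completes the proof. □

### 8.2. Machines that react

Proposition 8.1 does not extend to $n$-safety for $n\ge2$. A reactive two-state machine can make its survival depend on the player's winnings, and this constrains their entire distribution.

PROPOSITION 8.2. *Let $\sigma$ be 2-safe and let $y$ be a distribution on $J^*$. Let $\tau$ be any opponent whose mixed action after every history has relative entropy at most $\eta$ with respect to $y$. Then $u(\sigma,\tau)\le T\sqrt{2\eta}$.*

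PROOF. Fix $\theta>0$. Consider a machine with an absorbing state that plays $y^*$, and an initial state that plays $y^*+\epsilon(y-y^*)$. In the initial state, the joint probability of playing $b$ and staying there is $\lambda y(b)e^{\theta A_{ab}}$. This is a machine for all sufficiently small $|\epsilon|$ and $\lambda>0$.

Let $X_t=A_{a_tb_t}$ and $S_t=X_1+\dots+X_t$. Write $E_y$ for expectation when $\sigma$ faces the stationary strategy $y$. By Lemma 4.2, the payoff against the two-state machine is

$$\epsilon\sum_{t=1}^T\lambda^{t-1}E_y\bigl[e^{\theta S_{t-1}}X_t\bigr].$$

This is nonnegative for both signs of $\epsilon$ and for all small $\lambda$. So each expectation in the sum is 0.

For $|X|\le1$ we have $e^{\theta X}\le\cosh\theta+X\sinh\theta$. By induction,

$$E_y[e^{\theta S_T}]\le(\cosh\theta)^T\le e^{\theta^2T/2}.$$

By the chain rule, the law of play against $\tau$ has relative entropy at most $\eta T$ with respect to the law against $y$. The variational inequality for relative entropy gives

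$$\theta\,u(\sigma,\tau)\le\eta T+\ln E_y[e^{\theta S_T}]\le\eta T+\theta^2T/2.$$

Optimizing over $\theta$ proves the claim. □

For example, in Rock-Paper-Scissors take $y=(0.9,0.05,0.05)$ and $\eta=0.005$. For each $n\ge2$, a nonempty open set of oblivious $n$-state machines satisfies the hypothesis, and almost all of these are irreducible. Always playing Paper earns at least $0.75T$ against them, by Pinsker's inequality. No $n$-safe strategy earns more than $0.1T$.

## 9. OPPONENTS WITH BOUNDED RECALL

An opponent has *recall $k$* if, from round $k+1$ on, his mixed action is a function $p_s$ of the sequence $s$ of the last $k$ action pairs. He is *fully mixed* if every $p_s$ has full support. In a game without gifts, he is *unbalanced* if $(Ap_s)_i\ne0$ for some $s\in(I^*\times J)^k$ and $i\in I^*$.

By Corollary 5.2, two hidden states deter all exploitation of stationary opponents in such a game. No fixed recall does so.

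PROPOSITION 9.1. *Suppose the game has no gifts, and fix $k\ge1$. There are strategies, one for each horizon, that have nonnegative payoff against every opponent with recall $k$, and payoff $\Omega(T)$ against every fully mixed, unbalanced one.*

PROOF. Form a directed graph on $(I^*\times J)^k$. The edge from $s$ labeled $(a,b)$ appends that pair and drops the oldest one. Give it weight $x^*(a)p_s(b)$, and let $P$ be the stochastic matrix of these weights. Write $\mathrm{wt}$ for the product of the weights on a walk or on a family of cycles.

Fix a vertex $s$ and an action $i\in I^*$, and put $\mu=\sum_b\psi_i(b)p_s(b)$. Obtain $G$ from $\mathrm{Id}-P$ by replacing row $s$ with the row that has entry $\psi_i(b)x^*(a)p_s(b)$ at the end of the edge labeled $(a,b)$, and zeros elsewhere. Row $s$ of $G$ sums to $\mu$, and the other rows sum to 0. Adding the other columns to column $s$ gives

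$$\det G=\mu\Delta_s,$$

where $\Delta_s$ is the principal minor of $\mathrm{Id}-P$ that omits $s$. The corresponding submatrix of $P$ has spectral radius at most 1, so $\Delta_s\ge0$. If the opponent is fully mixed, then $P$ is an irreducible chain, the spectral radius is less than 1, and $\Delta_s>0$.

The permutation expansion of the determinant also gives

$$\det G=\sum_\nu c_\nu\,\mathrm{wt}(\nu),$$

where $\nu$ ranges over families of vertex-disjoint cycles, including loops. The coefficients $c_\nu$ do not depend on the opponent.

Fix a walk $w$ that starts at a fixed vertex $s_0$, visits every vertex, and ends at $s$. Splicing the cycles of $\nu$ into $w$ gives a walk $w_\nu$ with the same endpoints and weight $\mathrm{wt}(w)\,\mathrm{wt}(\nu)$.

Divide the match into blocks long enough for $k$ rounds, any $w_\nu$, and one more round. In each block choose $s$, $i$, and $\nu$ uniformly. Play $x^*$ throughout, with one exception. If the first $k$ rounds spell $s_0$ and the next rounds follow $w_\nu$, then play $x^*+\gamma g(e_i-x^*)$ once, with $g=c_\nu/(1+\max_{\nu'}|c_{\nu'}|)$.

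Let $\omega$ be the probability that the block begins by spelling $s_0$. Given $s$ and $i$, the expected payoff of the block is a positive constant times

$$\omega\,\mathrm{wt}(w)\,\mu\sum_\nu c_\nu\,\mathrm{wt}(\nu)=\omega\,\mathrm{wt}(w)\,\Delta_s\,\mu^2\ \ge0 .$$

For a fully mixed, unbalanced opponent, $\mu\ne0$ for some $s$ and $i$. The other factors are then bounded away from 0 in every block after the first. □

## 10. CONCLUSIONS AND FUTURE RESEARCH

The need for gifts does not come from opponents with large memory. One state more than the target is enough to punish every strategy that profits from a machine without gifts. Against such machines, a bound on the number of states helps an exactly safe player only if the bound is attained. It then helps precisely against the irreducible, unbalanced machines.

Three questions remain open. First, the shortest horizon at which almost every $n$-state machine without gifts can be exploited lies between $n$ and $O(n\log n)$, in the games of Proposition 7.3. Second, when machines can react, we have bounds on the best profit rate but not its value. Third, in extensive-form games the player sees only part of the opponent's stage strategy, and we do not know which condition should replace irreducibility there.
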